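\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=purple,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\eps}{\varepsilon}

\title{Mondrian Partitions with Defect $n^{1/2+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Mondrian art problem asks for a partition of the $n\times n$ grid into at least two pairwise non-congruent rectangles that minimizes the \emph{defect}, the difference between the largest and the smallest area. We prove that a defect of at most $n^{1/2+o(1)}$ can always be achieved. The best previous bound was $O(n^{5/6})$. Our partitions use only guillotine cuts, and we show that the exponent $1/2$ is optimal among guillotine partitions. We also measure how deeply the cuts must be nested: for every fixed $s$ and all large $n$, the least defect achievable with $s$ stages of guillotine cuts is $n^{1/2+\Theta(2^{-s/2})}$.
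\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Cutting a square into pieces that are all different is a classical theme of combinatorial geometry. Brooks, Smith, Stone and Tutte~\cite{BSST} studied it for square pieces, and Blanche Descartes~\cite{Descartes} for rectangles of equal area with real sides. The \emph{Mondrian art problem}~\cite{OEIS,DFL,GLMR} is the version that can be played on grid paper: the sides must be integers, and the areas should be as close to each other as possible. Garrison, Heule and Subercaseaux~\cite{GHS} ended their study of the game \textsc{PackIt!} by naming this puzzle as a possible target for arithmetic packing arguments. In this paper we lower the exponent in the best general upper bound for the puzzle from $5/6$ to $1/2$, and we prove that guillotine cuts cannot do better.

\subsection{Definition of the puzzle}

Let $n\geq 3$. A \emph{Mondrian partition} of the $n\times n$ grid divides it along grid lines into at least two rectangles, called \emph{pieces}, no two of which are congruent. An $a\times b$ piece is congruent to a $b\times a$ piece. The \emph{defect} of the partition is the largest area of a piece minus the smallest, and $M(n)$ denotes the least possible defect.

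\medskip\noindent\textbf{Guillotine partitions.}
Following the terminology of stock cutting~\cite{GG}, a \emph{guillotine partition} is one produced in \emph{stages} that alternate between the vertical and the horizontal direction. In each stage, every current rectangle receives any number of cuts (possibly none) in the direction of that stage, each running from one side of the rectangle to the opposite side. We write $M_s(n)$ for the least defect of a Mondrian partition that can be produced in $s$ stages, and $M_\infty(n):=\min_s M_s(n)$. A single cut next to the middle of the grid has defect at most $2n$, so
\[
M(n)\leq M_\infty(n)\leq\cdots\leq M_2(n)\leq M_1(n)\leq 2n.
\]

\medskip\noindent\textbf{Earlier work.}
Computations for small grids led to the conjecture $M(n)\leq\lceil n/\log n\rceil+3$ (see~\cite{OEIS,GLMR}). Garrison, Seiler and Semchankau~\cite{GSS} recently confirmed it for large $n$ by proving $M(n)\leq 10n^{5/6}$, which is the best general bound we know of. They cut the grid into vertical strips and fill each strip with pieces of distinct but nearby heights. We reuse this last idea in the final stage of our construction. Some special grids do far better: O'Kuhn and Slaughter~\cite{OS} used a Pell equation to obtain $M(n)\leq 280$ along a sparse infinite sequence of values of $n$.

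\medskip\noindent\textbf{Organization.}
The question that guides us is:
\begin{center}
\emph{how small a defect can be guaranteed on every large grid?}
\end{center}
Section~\ref{sec:arithmetic} proves three facts about writing integers as sums. Section~\ref{sec:packing} turns them into our main result, Theorem~\ref{thm:main}, which gives
\[
M(n)\leq M_\infty(n)\leq n^{1/2+o(1)}.
\]
Section~\ref{sec:impossibility} contains two matching lower bounds for restricted partitions. Theorem~\ref{thm:repeated} shows that the defect is $\Omega(\sqrt{n/\log n})$ whenever two pieces have a side of the same length, and hence that $M_\infty(n)=n^{1/2+o(1)}$. Theorem~\ref{thm:stages} shows that $M_s(n)=n^{1/2+\Theta(2^{-s/2})}$ for fixed $s$ and large $n$. We prove no lower bound on the unrestricted quantity $M(n)$.

\section{Arithmetic Results}
\label{sec:arithmetic}

We first explain where the arithmetic comes from. A rectangle of width $w$ can be sliced into $j$ pieces of distinct heights whose areas differ by $O(wj)$. We therefore aim for roughly $\sqrt n$ pieces, all of width roughly $\sqrt n$, with no width used too often. Such pieces are almost as tall as the grid, and so the two directions of cutting behave very differently.
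\begin{itemize}
\item \textbf{(Horizontal cuts)} Moving one of these by a cell changes the area of a piece by roughly $\sqrt n$. We can afford to place them at real heights and round them afterwards.
\item \textbf{(Vertical cuts)} Moving one of these by a cell transfers an area of roughly $n$. We can afford this in the first stage, where the error is shared among roughly $\sqrt n$ pieces. We will make all later vertical cuts fall exactly on grid lines, which is a question of divisibility.
\end{itemize}

We write $d(a)$ for the number of positive divisors of $a$, and we use the standard bound $d(a)\leq a^{o(1)}$~\cite[Theorem~315]{HW}. The divisors we need will come from the following kind of number.

\begin{definition}
A positive integer is \emph{$y$-powersmooth} if every prime power dividing it is at most $y$.
\end{definition}

Every divisor of a $y$-powersmooth number is again $y$-powersmooth. Our first lemma is a classical use of the Chinese remainder theorem.

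\begin{lemma}[Sums of divisors]
\label{lem:divisors}
Let $y\geq 2$, let $Y$ be $y$-powersmooth, and let $m$ be an integer with $y^2\leq m\leq Y$. Then $m$ is a sum of at most $y^3$ divisors of $Y$, not necessarily distinct, each lying in $[m/y^3,\,m/y]$.
\end{lemma}

\begin{proof}
Write $Y=q_1q_2\cdots$ as a product of powers of distinct primes, and let $P=q_1\cdots q_t$ be the longest initial product that is at most $m/y$. Since $Y>m/y$, there is a next factor $q_{t+1}\leq y$, and thus $P>m/y^2\geq 1$. The $q_i$ are distinct integers not exceeding $y$, so $1\leq t\leq y$.

For each $i\leq t$, the number $P/q_i$ is invertible modulo $q_i$, so we can choose $0\leq c_i<q_i$ with $c_iP/q_i\equiv m \pmod{q_i}$. The sum $\sum_i c_iP/q_i$ is congruent to $m$ modulo $P$ and is smaller than $tP\leq m$. Hence
\[
m=c_0P+\sum_{i=1}^t c_i\,\frac{P}{q_i}
\]
for some integer $c_0\geq 0$. The divisors $P$ and $P/q_i$ all lie between $P/y>m/y^3$ and $P\leq m/y$. In particular, there are at most $y^3$ summands.
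\end{proof}

The second lemma borrows the \emph{gap} and the \emph{expansion turns} of~\cite{GHS}: take consecutive integers, and enlarge some of them by one to reach the desired total.

\begin{lemma}[Sums of distinct parts]
\label{lem:distinct}
Every integer $b\geq 25$ is a sum of distinct integers lying in $[\sqrt b/3,\,2\sqrt b]$.
\end{lemma}

\begin{proof}
Let $r=\lfloor\sqrt b\rfloor\geq 5$, and write $b-r(r+1)/2=cr+\gamma$ with $0\leq\gamma<r$. Take the numbers $c+1,\ldots,c+r$ and add one to the $\gamma$ largest. The results are distinct and add up to $b$. From $r^2\leq b\leq r^2+2r$ we get $(r-2)/2\leq c\leq (r+3)/2$. So every part is at least $r/2\geq (r+1)/3>\sqrt b/3$ and at most $(3r+5)/2\leq 2r\leq 2\sqrt b$.
\end{proof}

Lemma~\ref{lem:divisors} says nothing about a grid whose side is prime. The remaining goal of this section is to split any large $n$ into powersmooth numbers that are almost exact multiples of a common unit $n/k$. These numbers will be the widths of our first-stage columns.

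\begin{lemma}[Smooth columns]
\label{lem:columns}
For every $0<\delta<1/2$ there is a constant $C$ such that the following holds for all sufficiently large $n$, with $y:=n^\delta$. There are an integer $k\in[y\sqrt n,\,2y\sqrt n]$ and decompositions into positive integers
\[
n=X_1+\cdots+X_r,\qquad k=m_1+\cdots+m_r,
\]
such that, for every $i$, the number $X_i$ is $y$-powersmooth, $|X_i-m_in/k|\leq 1$, and $m_i\geq k/C$. In particular, $r\leq C$.
\end{lemma}

The idea is to use only those $m$ for which $mn/k$ lies between two \emph{consecutive} powersmooth numbers. We are then free to round each $m_in/k$ in whichever direction makes the total equal to $n$. We rely on two published results.

\begin{proposition}[Hildebrand~\cite{Hildebrand}; see also~\cite{Teravainen}]
\label{prop:hildebrand}
For every $\delta>0$, the set of positive integers $N$ such that no prime factor of $N(N+1)$ exceeds $N^\delta$ has positive lower density.
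\end{proposition}

\begin{proposition}[Erd\H{o}s and Graham~\cite{EG}]
\label{prop:frobenius}
Let $S$ be a finite set of at least two positive integers. Every multiple of $\gcd(S)$ that is at least $2(\max S)^2/|S|$ is a sum of elements of $S$, with repetitions allowed.
\end{proposition}

Precisely, Erd\H{o}s and Graham show that if $a_1<\cdots<a_t$ have greatest common divisor $1$, then every integer larger than $2a_{t-1}\lfloor a_t/t\rfloor-a_t$ is such a sum. The form above follows after dividing by $\gcd(S)$.

\begin{proof}[Proof of Lemma~\ref{lem:columns}]
Choose $\rho>0$ so that the set in Proposition~\ref{prop:hildebrand} has lower density greater than $3\rho$, and define the constants
\[
R:=72/\rho,\qquad Q:=\lceil 12/\rho\rceil!,\qquad C:=R/\rho .
\]
They depend only on $\delta$, and so will all implied constants in this proof. Put
\[
x:=n/R,\qquad K:=y\sqrt n,\qquad \lambda:=K/n<1,\qquad T:=\lfloor K/Q\rfloor .
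\]

Call an integer $N\in[\rho x,x]$ \emph{good} if $N$ and $N+1$ are both $y$-powersmooth. For large $n$, at least $2\rho x$ integers of this interval belong to the set of Proposition~\ref{prop:hildebrand}. If such an $N$ is not good, then $N$ or $N+1$ is divisible by a prime power $p^e>y$ with $e\geq 2$, and therefore by a square larger than $y^{2/3}$. This happens for at most $2(x+1)\sum_{a>y^{1/3}}a^{-2}=o(x)$ values of $N$. So there are at least $(2\rho-o(1))x$ good integers.

Let $\mathcal K$ be a set of $T$ consecutive multiples of $Q$ in $[K,2K]$. We say that $k\in\mathcal K$ \emph{hits} $N$ if $\lfloor mn/k\rfloor=N$ for some integer $m$. This means that the interval $[kN/n,\,kN/n+k/n)$ contains an integer, which is the case whenever the fractional part of $-kN/n$ is less than $\lambda$.

\begin{claim}
\label{claim:hits}
All but $o(n)$ of the integers $N\in[1,n]$ are hit by at least $\lambda T/4$ elements of $\mathcal K$.
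\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:hits}]
By Dirichlet's approximation theorem, for each $N$ there are coprime integers $p,q$ with
\[
1\leq q\leq T,\qquad \left|\frac{QN}{n}-\frac pq\right|\leq\frac1{qT}.
\]
For $T\geq 2$ this forces $0\leq p\leq qQ$, and a given pair $(p,q)$ serves at most $2n/(QqT)+1$ values of $N$. Hence the number of $N$ for which $q<6/\lambda$ is at most
\[
\sum_{q<6/\lambda}(qQ+1)\left(\frac{2n}{QqT}+1\right)
=O\!\left(\frac{n}{\lambda T}+\frac1{\lambda^2}\right)=O\!\left(\frac n{y^2}\right)=o(n).
\]

Now suppose that $q\geq 6/\lambda$, and consider a run of $q$ consecutive elements $k_0+iQ$ of $\mathcal K$, where $0\leq i<q$. The number $-(k_0+iQ)N/n$ is at distance less than $1/T\leq 1/q$ from $-k_0N/n-ip/q$. Modulo $1$, the latter numbers form $q$ equally spaced points, and at least $q\lambda-3\geq q\lambda/2$ of them lie in $[1/q,\,\lambda-1/q)$. So at least $q\lambda/2$ elements of the run hit $N$. The claim follows because $\mathcal K$ contains $\lfloor T/q\rfloor\geq T/(2q)$ disjoint runs.
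\end{proof}

For large $n$, then, at least $\rho x$ good integers are each hit by at least $\lambda T/4$ elements of $\mathcal K$. By averaging, some $k\in\mathcal K$ hits at least $\rho x\lambda/4=\rho K/(4R)$ good integers. Fix this $k$ and let
\[
S:=\{m\in\mathbb Z \mid \lfloor mn/k\rfloor\text{ is good}\}.
\]
We have
\[
|S|\geq\frac{\rho K}{4R},\qquad
\min S\geq\frac{\rho xk}{n}=\frac kC,\qquad
\max S\leq\frac{(x+1)k}{n}\leq\frac{3K}{R}.
\]
It follows that $\gcd(S)\leq(\max S)/|S|\leq 12/\rho$. Thus $\gcd(S)$ divides $Q$, and so it divides $k$. Moreover,
\[
\frac{2(\max S)^2}{|S|}\leq\frac{72K}{\rho R}=K\leq k .
\]
Proposition~\ref{prop:frobenius} now gives $k=m_1+\cdots+m_r$ with every $m_i\in S$. Finally, define
\[
X_i:=\left\lfloor\frac{(m_1+\cdots+m_i)\,n}{k}\right\rfloor-\left\lfloor\frac{(m_1+\cdots+m_{i-1})\,n}{k}\right\rfloor .
\]
These numbers add up to $n$. Each $X_i$ equals $\lfloor m_in/k\rfloor$ or $\lfloor m_in/k\rfloor+1$, and both are $y$-powersmooth because $m_i\in S$.
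\end{proof}

\section{Packing Results}
\label{sec:packing}

This section proves our main result.

\begin{theorem}[Small defect]
\label{thm:main}
For every integer $L\geq 2$ and every $\eps>0$, all sufficiently large $n$ satisfy
\[
M_{2L+2}(n)\leq n^{\frac12+2^{-L}+\eps}.
\]
Consequently, $M(n)\leq M_\infty(n)\leq n^{1/2+o(1)}$.
\end{theorem}

During the construction, every rectangle will carry the number of pieces into which it will eventually be cut.

\begin{definition}
A \emph{block} is a rectangle whose vertical sides lie on grid lines, together with a positive integer called its \emph{weight}. Its horizontal sides may lie at arbitrary real heights. The \emph{mean} of a block is its area divided by its weight.
\end{definition}

A small example, drawn in Figure~\ref{fig:round}, shows the central step. Take a block of width $60$ and weight $37$. Slicing it directly would give $37$ pieces of the same width, and since $\gcd(60,37)=1$, no vertical cut splits it into blocks of the same mean. However, $37=15+12+10$ is a sum of divisors of $60$. We cut the block horizontally into three layers with these weights, in which one unit of weight occupies a width of exactly $4$, $5$ and $6$, respectively. The sums
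\[
15=4+5+6,\qquad 12=3+4+5,\qquad 10=2+3+5
\]
can now be realized by vertical cuts on grid lines. We obtain nine blocks with eight different widths, and all of them have exactly the original mean.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.058cm,y=0.115cm]
  \fill[blue!8] (0,0) rectangle (60,37);
  \foreach \ii in {1,...,36} {\draw[gray!60] (0,\ii) -- (60,\ii);}
  \draw[thick] (0,0) rectangle (60,37);
  \draw[->,thick] (62.5,18.5) -- (69.5,18.5);
  \begin{scope}[shift={(72,0)}]
    \foreach \lo/\wt/\cl in {0/15/orange,15/12/green,27/10/cyan} {
      \draw[thick,fill=\cl!18] (0,\lo) rectangle (60,{\lo+\wt});
      \node at (30,{\lo+\wt/2}) {\small weight $\wt$};
    }
  \end{scope}
  \draw[->,thick] (134.5,18.5) -- (141.5,18.5);
  \begin{scope}[shift={(144,0)}]
    \foreach \lx/\ww/\lo/\wt/\cn/\cl in {0/16/0/15/4/orange,16/20/0/15/5/orange,36/24/0/15/6/orange,0/15/15/12/3/green,15/20/15/12/4/green,35/25/15/12/5/green,0/12/27/10/2/cyan,12/18/27/10/3/cyan,30/30/27/10/5/cyan} {
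      \fill[\cl!18] (\lx,\lo) rectangle ({\lx+\ww},{\lo+\wt});
      \foreach \ii in {1,...,\cn} {
        \draw[gray!60] (\lx,{\lo+\ii*\wt/\cn}) -- ({\lx+\ww},{\lo+\ii*\wt/\cn});
      }
    }
    \foreach \lx/\ww/\lo/\wt in {0/16/0/15,16/20/0/15,36/24/0/15,0/15/15/12,15/20/15/12,35/25/15/12,0/12/27/10,12/18/27/10,30/30/27/10} {
      \draw[thick] (\lx,\lo) rectangle ({\lx+\ww},{\lo+\wt});
      \node[fill=white,inner sep=1pt] at ({\lx+\ww/2},{\lo+\wt/2}) {\small $\ww$};
    }
  \end{scope}
\end{tikzpicture}
\caption{One round applied to a block of width $60$ and weight $37$. The blocks on the right are labeled with their widths. The thin lines divide each block into as many equal parts as its weight, and all these parts have the same area.}
\label{fig:round}
\end{figure}

We call such a pair of stages a \emph{round}. A round replaces each weight by roughly its square root while using only a few layers, so the blocks stay tall. The next lemma repeats it.

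\begin{lemma}[Spreading the widths]
\label{lem:spread}
Let $y\geq 25$ and $L\geq 1$. Consider a block of $y$-powersmooth width $X$ and weight $m$, where
\[
y^{2^{L+3}}\leq m\leq y^2\sqrt X .
\]
In $2L$ stages, the first of which is horizontal, it can be cut into blocks that have the same mean as the original one and satisfy the following.
\begin{enumerate}[\upshape (a)]
\item Every weight lies between $2$ and $m^{2^{-L}}$.
\item Every width is at most $y^{3L}\,m^{2^{-L}}X/m$.
\item For every $w$, at most $\left(y^3d(w)\right)^L$ of the blocks have width $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
We perform $L$ rounds. Each round cuts every block horizontally into layers, and then cuts every layer vertically into new blocks. Every cut divides the area in proportion to the weights, so the mean never changes.

Consider a block obtained after $t$ rounds. Let $b_1,\ldots,b_t$ be the weights of the layers that contained it in the successive rounds. Let $a_0=m,a_1,\ldots,a_t$ be the weights of the blocks that contained it after $0,1,\ldots,t$ rounds, so that $a_t$ is its own weight. We maintain two invariants:
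\begin{gather}
Y_t:=\frac{X}{b_1\cdots b_t}\ \text{ is an integer, and the block has width }\ Y_t\,a_1\cdots a_t;\label{eq:inv1}\\
y^{2^{L-t+3}-4}\leq a_t\leq y^2\sqrt{Y_t}.\label{eq:inv2}
\end{gather}
Both hold for $t=0$. Suppose that they hold for some $t<L$. The number $Y_t$ divides $X$, so it is $y$-powersmooth. By~\eqref{eq:inv2} we have $a_t\geq y^4$ and $Y_t\geq a_t^2/y^4\geq a_t$. Lemma~\ref{lem:divisors} therefore splits $a_t$ into at most $y^3$ layer weights $b$, each satisfying
\begin{equation}
b\mid Y_t,\qquad a_t/y^3\leq b\leq a_t/y.\label{eq:layer}
\end{equation}
In particular $b\geq y\geq 25$, so Lemma~\ref{lem:distinct} splits each $b$ into \emph{distinct} block weights $a$ with
\begin{equation}
\frac{\sqrt{a_t}}{y^2}\leq\frac{\sqrt b}{3}\leq a\leq 2\sqrt b\leq\sqrt{a_t}.\label{eq:child}
\end{equation}
The new block of weight $a$ receives a fraction $a/b$ of the width of its layer. Its width is thus the integer $(Y_t/b)\,a_1\cdots a_t\,a$. This proves~\eqref{eq:inv1} for $t+1$ and shows that the vertical cuts lie on grid lines. The lower bound in~\eqref{eq:inv2} for $t+1$ follows from~\eqref{eq:child}. For the upper bound, we have $Y_t/b\geq(a_t^2/y^4)(y/a_t)=a_t/y^3$, and hence $y^2\sqrt{Y_t/b}\geq\sqrt{a_t}\geq a$.

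We now examine a block after $L$ rounds. Property (a) follows from~\eqref{eq:inv2} and~\eqref{eq:child}. By~\eqref{eq:inv1} and~\eqref{eq:layer}, its width is
\[
X\prod_{t=1}^L\frac{a_t}{b_t}=a_L\,\frac Xm\prod_{t=1}^L\frac{a_{t-1}}{b_t}\leq y^{3L}a_L\,\frac Xm,
\]
which gives (b). For (c), recall that the weights within a layer are distinct. A final block is therefore determined by specifying, for each round $t$, which of the at most $y^3$ layers contains it and what the value of $a_t$ is. If the block has width $w$, then every $a_t$ with $t\geq 1$ divides $w$ by~\eqref{eq:inv1}. This leaves at most $y^3d(w)$ options per round.
\end{proof}

It remains to slice blocks of equal width into pieces of different heights. This is the step that corresponds to filling a strip in~\cite{GSS}, except that we must treat several blocks at once.

\begin{lemma}[Distinct heights]
\label{lem:heights}
Let $H_1,\ldots,H_t$ and $j_1,\ldots,j_t$ be integers with every $j_i\geq 2$, and let $J=\sum_i j_i$. Then each $H_i$ can be written as a sum of $j_i$ integers at distance at most $9J$ from $H_i/j_i$, in such a way that all $J$ summands are distinct.
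\end{lemma}

\begin{proof}
Start by writing each $H_i$ as a sum of $j_i$ terms from $\{\lfloor H_i/j_i\rfloor,\lceil H_i/j_i\rceil\}$, and divide these terms into groups of size two or three. We process all the groups one after another. For each group we choose an integer $e\geq 2$ and apply
\[
(g,g')\mapsto(g+e,\,g'-e)\quad\text{or}\quad(g,g',g'')\mapsto(g+e,\,g'+2e,\,g''-3e).
\]
This preserves the sum of the group. It also makes the terms of the group distinct, since they originally differed by at most $1$. The earlier groups have fixed at most $J-2$ values, and each of these causes a collision for at most three choices of $e$. So some $e\in\{2,\ldots,3J-4\}$ avoids all collisions. Every term ends at distance at most $3e+1\leq 9J$ from $H_i/j_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta>0$ with
\[
\delta\leq 2^{-L-4},\qquad (7L+4)\,\delta\leq\min\{\eps,\,1/20\}.
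\]
Let $n$ be sufficiently large in terms of $L$ and $\delta$, and define
\[
y:=n^\delta,\qquad u:=n^{2^{-L-1}},\qquad W:=y^{3L+1}u\sqrt n,\qquad J:=y^{4L+2}u .
\]
Since $L\geq 2$, we have $W\leq n^{0.675}$ and $WJ=y^{7L+3}n^{1/2+2^{-L}}\leq n^{0.8}$.

\medskip\noindent(\textbf{Step 1: columns})
Take $k$, $X_i$, $m_i$ and $C$ from Lemma~\ref{lem:columns}. In the first stage, cut the grid into at most $C$ columns of widths $X_i$, and give the $i$-th column weight $m_i$. Our target area is $\mu:=n^2/k\geq n^{3/2}/(2y)$. The mean $\mu_i=nX_i/m_i$ of the $i$-th column satisfies
\begin{equation}
|\mu_i-\mu|\leq\frac n{m_i}\leq\frac{Cn}{k}\leq\sqrt n .\label{eq:mean}
\end{equation}

\medskip\noindent(\textbf{Step 2: rounds})
Every column satisfies the hypothesis of Lemma~\ref{lem:spread}. Indeed, $X_i\geq n/C-1$, and so for large $n$ we have
\[
y^{2^{L+3}}\leq\sqrt n\leq k/C\leq m_i\leq 2y\sqrt n\leq y^2\sqrt{X_i}.
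\]
Apply the lemma to all columns, using $2L$ further stages, and call the resulting blocks \emph{stacks}. Note that $m_i^{2^{-L}}\leq yu$, that $X_i/m_i\leq n/k+1\leq\sqrt n$, and that $d(w)\leq y$ for all $w\leq n$. Hence every stack has weight at least $2$ and width at most $W$, and the stacks of any one width have total weight at most $C\cdot y^{4L}\cdot yu\leq J$.

\medskip\noindent(\textbf{Step 3: rounding})
Move every horizontal cut down to the nearest grid line at or below it. Every stack has height at least $(\mu-\sqrt n)/W>1$, so no rectangle collapses, and we obtain a guillotine partition of the grid with the same structure. The widths are unchanged, and each height changes by less than $1$.

\medskip\noindent(\textbf{Step 4: slicing})
For each width $w$, apply Lemma~\ref{lem:heights} to the rounded heights and the weights of all stacks of width $w$. Before rounding, such a stack in the $i$-th column had height $\mu_i/w$ per unit of weight. Each of its summands $h$ therefore satisfies $|h-\mu_i/w|\leq 9J+1$, and by~\eqref{eq:mean},
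\begin{equation}
|wh-\mu|\leq(9J+1)W+\sqrt n\leq 11\,WJ .\label{eq:area}
\end{equation}
In particular $wh\geq n^{1.4}$, which gives $h\geq n^{0.725}>W$. The summands are thus positive, and in one last horizontal stage we slice each stack into pieces with these heights.

\medskip
We have used $2L+2$ stages. Every height of a piece exceeds every width of a piece, so two congruent pieces would have the same width and the same height. Lemma~\ref{lem:heights} excludes this, and so we have a Mondrian partition. By~\eqref{eq:area}, its defect is at most
\[
22\,WJ\leq y^{7L+4}\,n^{\frac12+2^{-L}}\leq n^{\frac12+2^{-L}+\eps}.
\]
The second statement of the theorem follows by taking $L$ large and $\eps$ small.
\end{proof}

\section{Impossibility Results}
\label{sec:impossibility}

We now show that neither the exponent $1/2$ nor the growing number of stages in Theorem~\ref{thm:main} can be avoided by guillotine partitions. The first obstruction applies to a wider class.

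\begin{theorem}[Repeated side]
\label{thm:repeated}
There is an absolute constant $c>0$ with the following property. If two pieces of a Mondrian partition of the $n\times n$ grid have a side of the same length, then the defect is at least $c\sqrt{n/\log n}$.
\end{theorem}

The reason is that the repeated side cannot be longer than the defect. A small defect then forces small pieces, and hence many pieces, while a short range of areas offers only a few shapes.

\begin{proof}
Let the partition have $k$ pieces, smallest area $A$ and defect $D$. Let the two given pieces have sides $w,h$ and $w,h'$. They are not congruent, so $h\neq h'$, and
\begin{equation}
1\leq w\leq|wh-wh'|\leq D,\qquad A\leq wh\leq nD .\label{eq:short}
\end{equation}
Therefore $n^2\leq k(A+D)\leq 2knD$. At most $d(a)$ pieces have area $a$, so
\begin{equation}
\frac{n}{2D}\leq k\leq\sum_{A\leq a\leq A+D}d(a).\label{eq:count}
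\end{equation}
We may assume that $D\leq\sqrt n$, and then $A+D\leq 2n^{3/2}$. Van der Corput~\cite{vdC} proved that $\sum_{a\leq x}d(a)=x\log x+\kappa x+O(x^{33/100})$ for a constant $\kappa$. So the sum in~\eqref{eq:count} is $O(D\log n+n^{0.495})$, and we obtain $n=O(D^2\log n+n^{0.995})$. This proves the theorem for large $n$. Since $D\geq 1$, decreasing $c$ takes care of the remaining values.
\end{proof}

In a guillotine partition, a rectangle that is cut last falls into at least two pieces with a common side length. Theorems~\ref{thm:main} and~\ref{thm:repeated} thus determine the exponent for guillotine partitions.

\begin{corollary}
\label{cor:guillotine}
We have $M_\infty(n)=n^{1/2+o(1)}$ as $n\to\infty$.
\end{corollary}

Next, we determine how quickly this exponent is approached as the number of stages grows.

\begin{theorem}[Few stages]
\label{thm:stages}
For every fixed $s\geq 1$, all sufficiently large $n$ satisfy
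\[
n^{\frac12+\frac1{120}\cdot 2^{-s/2}}\;\leq\; M_s(n)\;\leq\; n^{\frac12+3\cdot 2^{-s/2}} .
\]
\end{theorem}

For the lower bound, we show that a partition with a defect close to $\sqrt n$ must resemble the one in Section~\ref{sec:packing}. A rectangle containing few pieces is long and thin, and its lengthwise cuts must divide it in \emph{exact} proportion to the numbers of pieces. Exact cuts create few different widths, and as a result two stages can do little more than square the number of pieces.

\begin{proof}
For $s\leq 5$, the exponent in the upper bound exceeds $1$, so $M_1(n)\leq 2n$ suffices. For $s\geq 6$, apply Theorem~\ref{thm:main} with $L=\lfloor s/2\rfloor-1$, and note that $2^{-L}\leq 2\sqrt2\cdot 2^{-s/2}<3\cdot 2^{-s/2}$.

For the lower bound, let $\eta:=2^{-s/2}/120$ and $z:=n^{\eta}$. Take $n$ large, so that in particular $d(a)\leq z/4$ for all $a\leq n^2$. Suppose, for a contradiction, that some Mondrian partition with $s$ stages has defect $D\leq z\sqrt n$. Let it have $k$ pieces and smallest area $A$. Inequalities~\eqref{eq:short} and~\eqref{eq:count} apply, and give
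\[
n^{1/5}<\frac{\sqrt n}{2z}\leq k\leq\frac{z^2\sqrt n}{2},\qquad
\frac{n^{3/2}}{z^2}\leq\frac{n^2}{k}-D\leq A\leq zn^{3/2}.
\]
We record two consequences.
\begin{enumerate}[(i)]
\item Every side of every piece has length at least $A/n\geq D/z^3$.
\item If a piece has a side of length at most $D$, then its other side has length at least $A/D\geq n/z^3$.
\end{enumerate}

The rectangles that appear during the cutting form a tree. Its root is the grid, its leaves are the pieces, and each internal node is cut either vertically or horizontally into at least two children. The \emph{weight} of a node is the number of pieces it contains, so its area divided by its weight lies in $[A,A+D]$. Call a node \emph{light} if its weight is at most $n^{1/5}$, \emph{tall} if its height is at least $n/z^3$, and \emph{wide} if its width is at least $n/z^3$.

Every internal node contains two pieces with a common side length, so by~\eqref{eq:short} and (ii) it is tall or wide. A light node cannot be both, since its area is at most $2zn^{17/10}<n^2/z^6$. It follows that the internal descendants of a light tall node are light and tall. In other words, the family $\mathcal T$ consisting of all leaves and all light tall nodes is closed under taking children.

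Define the \emph{rank} of a node as the largest number of vertically cut nodes on a downward path that starts at it. Ranks are at most $\lceil s/2\rceil$. Let $G_v$ be the maximum, over all $X$, of the number of pieces that lie in at least one node of $\mathcal T$ of width $X$ and rank at most $v$. In particular, every node of $\mathcal T$ of rank at most $v$ has weight at most $G_v$.

\begin{claim}
\label{claim:squaring}
We have $G_0\leq 2z^3$, and $G_{v+1}\leq zG_v^2$ for every $v\geq 0$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:squaring}]
All pieces in a node of rank $0$ have the width of that node, so $G_0$ is the largest number of pieces with a common width. The pieces of width $X$ have distinct integer heights in $[A/X,(A+D)/X]$. By (i), there are at most $z^3+1\leq 2z^3$ of them.

For the second inequality, fix $X$ and consider a piece inside a node of $\mathcal T$ of width $X$ and rank at most $v+1$. Follow the path from that node down to the piece. If the path has no vertically cut node, then the piece has width $X$, and there are at most $G_0$ such pieces. Otherwise, let $B$ be the first vertically cut node on the path, and let $B'$ be its child on the path. The node $B$ has width $X$, some height $H\geq n/z^3$, and some weight $b\leq n^{1/5}$. The node $B'$ has rank at most $v$, height $H$, some width $X'$, and some weight $a\leq\min\{b,G_v\}$. Both $XH/b$ and $X'H/a$ lie in $[A,A+D]$, so
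\[
|X'b-Xa|\leq\frac{abD}{H}\leq\frac{n^{2/5}z^4}{\sqrt n}<1 .
\]
The left-hand side is an integer, so $X'b=Xa$. Hence $X'$ divides $Xa$ for some $a\leq\min\{n^{1/5},G_v\}$, which leaves at most $G_vz/4$ possibilities for $X'$. Each of them accounts for at most $G_v$ pieces. We conclude that $G_{v+1}\leq G_0+G_v^2z/4\leq zG_v^2$.
\end{proof}

By induction, the claim gives $zG_v\leq(zG_0)^{2^v}\leq z^{5\cdot 2^v}$. Thus $G_{\lceil s/2\rceil}\leq G$, where
\[
G:=z^{5\cdot 2^{\lceil s/2\rceil}-1}.
\]
The same argument with the axes exchanged applies to light wide nodes and their heights. Therefore every light node has weight at most $G$, and the light nodes of any given width and height contain at most $2G$ pieces in total.

The root is not light and the leaves are, so some node $B^*$ is not light but has only light children. These children share a side of some length $H$, and $H\geq D/z^3$ by (i). For a child of weight $a\leq G$, the other side is an integer in $[aA/H,\,a(A+D)/H]$, so it has at most $az^3+1\leq 2Gz^3$ possible values. The children therefore come in at most $2G^2z^3$ sizes, and the weight of $B^*$ is at most
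\[
4G^3z^3=4z^{15\cdot 2^{\lceil s/2\rceil}}\leq 4n^{15\sqrt2/120}<n^{1/5}.
\]
So $B^*$ is light, which is the desired contradiction.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

We have shown that (i) the $n\times n$ grid has a Mondrian partition with defect at most $n^{1/2+o(1)}$, (ii) the exponent $1/2$ is optimal for partitions with a repeated side length, and in particular for guillotine partitions, and (iii) allowing only $s$ stages raises the exponent by $\Theta(2^{-s/2})$. The upper bounds are asymptotic, and we have not estimated how large $n$ must be for them to apply.

The partitions of O'Kuhn and Slaughter~\cite{OS} show that Theorem~\ref{thm:repeated} fails without its hypothesis. They depend on a Diophantine coincidence, however, and we do not expect such coincidences to be available for every $n$.

\begin{conjecture}
\label{conj:main}
The exponent $1/2$ is optimal for unrestricted partitions in the worst case, that is,
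\[
\limsup_{n\to\infty}\frac{\log(1+M(n))}{\log n}=\frac12 .
\]
\end{conjecture}

We close with three problems.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives one of the two inequalities in Conjecture~\ref{conj:main}. As a first step toward the other, show that $M(n)$ is unbounded.
\item Is $M_\infty(n)\leq\sqrt n\,(\log n)^{O(1)}$? Our proof loses more than this, both through Proposition~\ref{prop:hildebrand} and through the divisor bound.
\item Does $\log M_s(n)/\log n$ converge for every fixed $s$, and if so, what is the limit?
\end{enumerate}

\end{document}
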